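# Learning the Markov Blanket of a Sparse, Strongly Faithful Network in One Data Pass with Square-Root Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much memory Markov blanket discovery needs when the data file can only be scanned. Consider $n$ discrete variables such that the target, and all but $k$ of the others, have blankets of size at most $k$. Suppose the dependences that reveal the target's blanket have strength at least $\lambda$ in tests of order up to $2k+1$. For fixed $k$ and alphabet size, we find the blanket in one pass over $N=O(\lambda^{-2}\log n)$ instances, the optimal number. The memory is $\tilde O(n/\lambda)$ bits, about $n\sqrt N$, whereas the file has size $nN$. The square root cannot be improved uniformly in $k$. For every $\eta\in(0,1)$, large $k$, small $\lambda$ and $n\ge\lambda^{-\eta}$, any algorithm using at most $\lambda^{-9/4}$ instances needs passes $\times$ memory $\ge\lambda^{-1+\eta}$. If only the target's blanket is bounded, this rises to $\lambda^{-2+\eta}$. The lower bounds are unconditional and are not restricted to algorithms based on independence tests.**

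***Index Terms*—Markov blanket, data pass, memory, strong faithfulness.**

## I. Introduction

The Markov blanket $MB(T)$ carries all the information that the features hold about a target $T$ [2, 3]. IAMB [4], PCMB [5] and IPC-MB [1] learn it by conditional independence tests. Fu and Desmarais [1] compare these algorithms by the number of *data passes* as well as by accuracy and number of tests. Passes matter when neither the instances nor their frequency counts fit in memory.

With $n$ variables, $N$ instances and a blanket of size $k$, there are three evident strategies. One can store the file, of size $nN$. One can store about $n^{k+1}$ contingency tables. Or one can spread those tables over many passes. IPC-MB saves tables by discarding candidates, but nothing guarantees that many are discarded early. We ask whether faithfulness allows something better.

Earlier theory falls into two groups. The first counts calls to an independence oracle [6, 7, 8], so it does not cover algorithms that use the data in other ways. The second proves memory lower bounds for parities and planted correlations [9–13]. These distributions have no low-order dependences, which is the behaviour that faithfulness excludes. Faithful laws with different skeletons and equal low-order marginals appear in [14], in a study of identification from marginal tables.

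Table 1 gives our answer. Here $\lambda$ is the faithfulness margin (Definition 1), and about $\lambda^{-2}$ instances are needed. We write $p$ for the number of passes and $S$ for the memory in bits.

**Table 1.** Cost of finding $MB(T)$ under margin $\lambda$ up to order $2k+1$, with $k$ and the alphabet fixed. The lower bounds assume $k\ge k_0(\eta)$, small $\lambda$, $n\ge\lambda^{-\eta}$ and $N\le\lambda^{-9/4}$.

| Blankets of size at most $k$ | Sufficient in one pass | Necessary with $p$ passes |
|---|---|---|
| All, or all but $k$ features | $S=\tilde O(n/\lambda)$ | $pS\ge\lambda^{-1+\eta}$ |
| The target's only | $S=\tilde O(n/\lambda^2)$, by storing the file | $pS\ge\lambda^{-2+\eta}$ |

Thus faithfulness and sparsity together halve the exponent of $1/\lambda$. To our knowledge, neither the saving nor its optimality was known.

Several ingredients are borrowed. Conditioning on selected predictors of both variables is the double selection of Belloni, Chernozhukov and Hansen [15]. A product of two prediction errors also underlies the test of Shah and Peters [16]. Our lower bounds embed noisy parity in networks that have a margin. They need a multi-pass parity bound, which we prove by combining likelihood truncation, as in [10, 13], with the decomposition of Forbes and Kelley [17]. We do not claim the inverse-square dependence of that bound on the bias as new; see [12].

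Section II gives the definitions and the algorithm, and Section III proves it correct. Section IV proves the lower bounds, and Section V concludes.

## II. Theory Foundation and Overall Description

### A. Theory Foundation

Let $\mathbf U$ be a set of $n\ge2$ variables, including $T$, each with at most $v$ values. Their law $P$ factorizes along a DAG. The blanket $MB(X)$ consists of the parents and children $PC(X)$ and the other parents of those children, called spouses. Blanket membership is symmetric, and $X$ is independent of all remaining variables given $MB(X)$ [2]. The law is *faithful* if its conditional independences are exactly the d-separations.

We measure dependence by
$$\Delta(X,Y|\mathbf Z)=\mathbb E\sum_{x,y}\bigl|P(x,y|\mathbf Z)-P(x|\mathbf Z)P(y|\mathbf Z)\bigr|.$$

**Definition 1 (Margin)** Let $0<\lambda\le1$. The network has *margin $\lambda$ at $T$ up to order $q$* if $\Delta(T,X|\mathbf Z)\ge\lambda$ whenever $\mathbf Z\subseteq\mathbf U\setminus\{T,X\}$, $|\mathbf Z|\le q$, and either $X\in PC(T)$ or $\mathbf Z$ contains a common child of $T$ and $X$.

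This is a local form of restricted strong faithfulness [18]. It asks nothing of dependences along longer paths, and it does not require positivity.

**Definition 2 (Sparsity)** A *hub* is a variable whose blanket has more than $k$ members. The network is *$k$-sparse* if it has at most $k$ hubs and $T$ is not one of them.

**Definition 3 (Scanning algorithm)** The file contains $N$ independent instances from $P$. A *$(p,S)$-algorithm* reads it $p$ times in the same order, keeps $S$ bits between instances, and answers from its final state. An update may be any function of the state, the instance, the time and a free read-only random string.

Our algorithm needs neither random bits nor additional working space. The generality of Definition 3 strengthens the lower bounds.

### B. Overall Architecture

The algorithm, DS-MB (double selection), separates two tasks. Choosing conditioning sets requires a search over many subsets, so it uses a small cached sample. Testing requires many instances, but by then only $O(n)$ tables are needed.

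For a sufficiently large $C=C(k,v)$ and a failure probability $\delta$, put
$$N_0=\lceil C\lambda^{-1}\log(n/(\lambda\delta))\rceil,\qquad N_1=\lceil C\lambda^{-2}\log(n/\delta)\rceil .$$

Let $e_X$ be the indicator vector of the value of $X$. The *loss* of a set $\mathbf Z$ for $X$ is the minimum, over functions $h$, of $\sum\|e_X-h(\mathbf Z)\|_2^2$, summed over the cached instances. Let $B(X,Y)$ be a set of least loss for $X$ among the subsets of $\mathbf U\setminus\{X,Y\}$ of size at most $k$.

The test `Dep(X|Z)` returns true if the empirical value of $\Delta(T,X|\mathbf Z)$ on the current segment exceeds $\lambda/2$.

```
DS-MB(T, k, λ, δ)
   // Learn conditioning sets
1. Cache the first N0 instances.
2. For each X ≠ T, set Z_X = B(T,X) ∪ B(X,T). Drop the cache.
   // Learn candidate parents/children: next N1 instances
3. CanPC = { X : Dep(X | Z_X) }. Abort if |CanPC| > 2k.
   // Learn candidate spouses: next N1 instances
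4. CanMB = CanPC ∪ { X : Dep(X | Z_X ∪ {Y}) for some Y in CanPC\{X} }.
   Abort if |CanMB| > 2k.
   // Remove false positives: next N1 instances
5. Return { X in CanMB : Dep(X | CanMB\{X}) }.
```
**Fig. 1.** DS-MB. The tables of each segment are filled simultaneously.

## III. Specification and Proof of Soundness

### A. Learn Conditioning Sets

For $\mathbf Z\subseteq\mathbf U\setminus\{X\}$, define the residual
$$R_X(\mathbf Z)=\mathbb E\,\bigl\|P(X=\cdot\,|\,\mathbf U\setminus\{X\})-P(X=\cdot\,|\,\mathbf Z)\bigr\|_2^2 .$$
Conditional expectation is an orthogonal projection, so enlarging $\mathbf Z$ cannot increase $R_X(\mathbf Z)$.

**Lemma 1** With probability at least $1-\delta/2$, we have $R_X(B(X,Y))\le\lambda/(4v)$ for all distinct $X,Y$ such that $X$ is not a hub and $Y\notin MB(X)$.

**Proof.** For each $\mathbf Z$, the loss is minimized by the table of empirical conditional frequencies, with a fixed prediction in empty cells. So for each $X$ the selected predictor lies in a fixed family of at most $n^k(N_0+1)^{2v^{k+1}}$ functions with values in the probability simplex.

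Let $h^*=P(X=\cdot\,|\,\mathbf U\setminus\{X\})$. For $h$ in the family, put
$$D_h=\|e_X-h\|_2^2-\|e_X-h^*\|_2^2=\langle h^*-h,\,2e_X-h-h^*\rangle .$$
Then $\mathbb ED_h=\mathbb E\|h-h^*\|_2^2=:\mu_h$, while $|D_h|\le2$ and $\mathbb ED_h^2\le8\mu_h$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb Ee^{-D_h/16}\le1-\mu_h/32 .$$
Hence the sum of $D_h$ over the cache is nonpositive with probability at most $e^{-N_0\mu_h/32}$. By a union bound and the choice of $N_0$, with probability at least $1-\delta/2$ this happens for no $X$ and $h$ with $\mu_h>\lambda/(4v)$.

Under the hypotheses, $MB(X)$ competes in the definition of $B(X,Y)$, and $h^*$ is a function of $MB(X)$. The winning predictor $h$ therefore has a nonpositive sum. Thus $R_X(B(X,Y))\le\mu_h\le\lambda/(4v)$. ∎

### B. Learn Candidate Parents/Children

The selected predictors have errors of order $\sqrt\lambda$, far above the margin. They suffice because a false dependence involves both errors.

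**Lemma 2** If $X\notin MB(T)\cup\{T\}$ and $\mathbf Z\subseteq\mathbf U\setminus\{T,X\}$, then
$$\Delta(T,X|\mathbf Z)\le v\sqrt{R_T(\mathbf Z)\,R_X(\mathbf Z)} .$$

**Proof.** Let $\mathbf W=\mathbf U\setminus\{T,X\}$, $f_t=P(T=t|\mathbf W)$ and $g_x=P(X=x|\mathbf W)$. Both blankets lie in $\mathbf W$. So $f$ and $g$ are the laws of $T$ and $X$ given all other variables, and $P(t,x|\mathbf W)=f_tg_x$. It follows that
$$P(t,x|\mathbf Z)-P(t|\mathbf Z)P(x|\mathbf Z)=\operatorname{Cov}(f_t,g_x|\mathbf Z).$$
Summing over $t$ and $x$ gives
$$\Delta(T,X|\mathbf Z)\le\mathbb E\bigl[\|f-\mathbb E(f|\mathbf Z)\|_1\,\|g-\mathbb E(g|\mathbf Z)\|_1\bigr].$$
Now use $\|\cdot\|_1\le\sqrt v\,\|\cdot\|_2$ and the Cauchy–Schwarz inequality. ∎

**Lemma 3** The quantity $\Delta(T,X|\mathbf Z)$ is 4-Lipschitz in the joint law for the $\ell_1$ norm. With probability at least $1-\delta/2$, every test of DS-MB returns true if $\Delta\ge\lambda$ and false if $\Delta\le\lambda/4$.

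**Proof.** $\Delta$ is the $\ell_1$ distance between $P_{TX\mathbf Z}$ and $P_{T\mathbf Z}P_{X|\mathbf Z}$. For a second law $P'$,
$$\|P_{T\mathbf Z}P_{X|\mathbf Z}-P'_{T\mathbf Z}P'_{X|\mathbf Z}\|_1\le\|P_{T\mathbf Z}-P'_{T\mathbf Z}\|_1+\|P_{\mathbf Z}-P'_{\mathbf Z}\|_1+\|P_{X\mathbf Z}-P'_{X\mathbf Z}\|_1 .$$
This proves the first claim.

There are at most $(2k+2)n$ tests. Each is chosen before its segment is read, and its table has at most $c=v^{2k+3}$ cells. Apply Hoeffding's inequality to every set of cells. The empirical table has $\ell_1$ error above $\lambda/32$ with probability at most $2^ce^{-N_1\lambda^2/2048}$. Otherwise $\Delta$ is estimated within $\lambda/8$. A union bound finishes the proof. ∎

From now on we work on the events of Lemmas 1 and 3.

**Lemma 4** Let the network be $k$-sparse with margin $\lambda$ at $T$ up to order $2k+1$. Every variable admitted at Line 3 or Line 4 belongs to $MB(T)$ or is a hub. The algorithm does not abort, and $PC(T)\subseteq CanPC$.

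**Proof.** Let $X$ be neither a blanket member nor a hub. For any conditioning set containing $\mathbf Z_X$, Lemma 1 bounds both residuals by $\lambda/(4v)$. Lemma 2 then gives $\Delta\le\lambda/4$, so $X$ is not admitted. At most $2k$ variables remain. Finally, $|\mathbf Z_X|\le2k$ for every $X$, so the margin ensures that every parent and child is admitted at Line 3. ∎

### C. Learn Spouses and Remove False Positives

**Theorem 1** Fix $k$ and $v$. Let the network be $k$-sparse with margin $\lambda$ at $T$ up to order $2k+1$. Given $k$, $\lambda$ and $\delta$, DS-MB returns $MB(T)$ with probability at least $1-\delta$. It makes one pass, with
$$N=O\bigl(\lambda^{-2}\log(n/\delta)\bigr),\qquad S=O\bigl(n\lambda^{-1}\log(n/(\lambda\delta))\bigr),$$
and uses $O(n^{k+1}N_0+nN)$ arithmetic operations.

**Proof.** By Lemma 4, every child of $T$ is in $CanPC$. At Line 4, each spouse is therefore tested given a set of size at most $2k+1$ that contains a common child. Thus $MB(T)\subseteq CanMB$.

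At Line 5, a non-member is conditioned on a superset of $MB(T)$, so its $\Delta$ is zero. A member is either adjacent to $T$ or conditioned on a common child, so its $\Delta$ is at least $\lambda$.

The cache takes $O(nN_0)$ bits. Line 2 examines $O(n^{k+1})$ subsets, one table at a time. The later segments keep $O(n)$ sets and tables, each of constant size. ∎

The sample size is optimal for constant $\delta$. Let the features be independent fair signs, and let $T$ be a noisy copy of an unknown one, with correlation $\lambda$. Each of these laws has relative entropy at most $\lambda^2$ from the uniform law. Fano's inequality then gives $N=\Omega(\lambda^{-2}\log n)$.

**Corollary 1** Fix $k$ and $v$. Suppose there are no hubs, and every variable has margin $\lambda$ up to order $2k+1$. Then one pass over $O(\lambda^{-2}\log n)$ instances, with $\tilde O(n/\lambda+n^2)$ bits, recovers the skeleton and all v-structures with probability at least $2/3$.

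**Proof.** Run DS-MB for all targets with $\delta=1/(6n)$ and a shared cache. On one more segment, test each $X$ against each $W\in MB(X)$, given each subset of $MB(X)\setminus\{W\}$. As in Lemma 3, these $O(n)$ tests are all accurate with probability at least $5/6$.

Adjacent pairs always test dependent. A nonadjacent tested pair is separated by the parents of one of its members, and that test is among those made. This gives the skeleton.

An unshielded triple $X-Y-W$ is a v-structure exactly when $W\in MB(X)$ and every test of this pair that conditions on $Y$ finds dependence. One direction is the margin. The other holds because a non-collider $Y$ lies in every d-separating set. ∎

## IV. Optimality Study

### A. Noisy Parity with Many Passes

Let $K$ be a uniformly random $\kappa$-subset of $\{1,\dots,m\}$. Put $M=\binom m\kappa$ and $\chi_K(u)=\prod_{i\in K}u_i$. A *parity row of bias $\rho$* is a pair $(u,b)$, where $u$ is uniform on $\{\pm1\}^m$ and $b$ is a sign with $\mathbb E[b|u]=\rho\chi_K(u)$.

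We use hypercontractivity [19]: a polynomial $g$ of degree at most $d$ in independent fair signs satisfies $\|g\|_s\le(s-1)^{d/2}\|g\|_2$ for $s\ge2$. Suppose $0\le f\le e^s$ and $\mathbb Ef=1$, and let $f^{=d}$ be the degree-$d$ Fourier part of $f$. Hölder's inequality gives $\|f^{=d}\|_2^2\le\|f\|_{s/(s-1)}\|f^{=d}\|_s$, and $\|f\|_{s/(s-1)}\le e$. Hence
$$\|f^{=d}\|_2\le e\,s^{d/2}.\tag{1}$$

**Theorem 2** Let $r\ge2$ be even, $N\ge10$, $0<\rho\le1/2$ and $M\ge N^{7r^2}$. If a $(p,S)$-algorithm finds $K$ from $N$ parity rows with probability at least $1/2$, then
$$2pS+\ln M\ \ge\ \frac{N^{-4/r}}{14400\,r\,\rho^2}.$$

**Proof.** Put $s=2pS+\ln M$ and $\tau=\rho\sqrt{rs}$. Suppose the conclusion fails, so that $\tau\le N^{-2/r}/120$. Fix the best random string.

All expectations below refer to the *null law*, under which $K$, the vectors $\mathbf u=(u^1,\dots,u^N)$ and the labels $b_1,\dots,b_N$ are independent and uniform. Let $\phi_j=\chi_K(u^j)$ and $g_j=b_j\phi_j$. The true law has density $\prod_j(1+\rho g_j)$. A set as a subscript denotes a product, as in $g_A=\prod_{j\in A}g_j$.

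*Step 1: product structure.* Let $\sigma_j$ list the $p$ memory states after row $j$, one for each pass. The starting states $\sigma_0$ are determined by $\sigma_N$, because each pass begins where the previous one ended. For fixed $\mathbf u$, let $\mathcal A_{a,j}(z,z')$ be the set of label sequences on $(a,j]$ that drive the list $z$ to the list $z'$.

The run has $\sigma_N=\beta$ exactly when the labels drive the starting list determined by $\beta$ to $\beta$. This follows by induction on the passes. So an event that fixes $\sigma_a$, $\sigma_j$ and $\sigma_N$ is the product set
$$\mathcal A_{0,a}(\sigma_0,\sigma_a)\times\mathcal A_{a,j}(\sigma_a,\sigma_j)\times\mathcal A_{j,N}(\sigma_j,\sigma_N).\tag{2}$$
In particular, given $\mathbf u$, $\sigma_j$ and $\sigma_N$, the labels up to $j$ are independent of the later ones. Write $\mathbb E_a$ for expectation given $(\mathbf u,K,\sigma_a,\sigma_N)$.

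*Step 2: truncation.* Set $\ell_N=1$ and, going backwards,
$$\tilde\ell_a=\mathbb E_a[(1+\rho g_{a+1})\ell_{a+1}],\qquad\ell_a=\min(2,\tilde\ell_a),\qquad c_a=\tilde\ell_a-\ell_a .$$
Then $0\le\ell_a\le2$ and $0\le c_a\le1$. By Step 1 and induction, $\ell_a\le\mathbb E_a\prod_{j>a}(1+\rho g_j)$. Thus $\ell_0$ is at most the likelihood ratio $L$ of $(\mathbf u,K,\sigma_N)$. The success probability is therefore at most
$$1/M+\mathbb E(1-L)_+\le1/M+\mathbb E(1-\ell_0)_+ .\tag{3}$$

*Step 3: expansion.* Define
$$F_{a,j}=\sum_{A\subseteq(a,j],\ |A|<r}\rho^{|A|}g_A,\qquad G_{a,j}=\sum_{A\subseteq(a,j],\ |A|=r,\ j\in A}\rho^rg_A .$$
Then $F_{a,a}=1$ and $F_{a,j-1}(1+\rho g_j)=F_{a,j}+G_{a,j}$. By Step 1,
$$\mathbb E_a[F_{a,j-1}(\ell_{j-1}+c_{j-1})]=\mathbb E_a[(F_{a,j}+G_{a,j})\ell_j].$$
Let $\bar F_{a,j}$ and $\bar G_{a,j}$ be the conditional expectations given $(\mathbf u,K,\sigma_a,\sigma_j,\sigma_N)$. These variables determine $\ell_j$ and $c_j$. Summing over $j=a+1,\dots,N$ gives
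$$\tilde\ell_a=\mathbb E_a\Bigl[\bar F_{a,N}+\sum_{j=a+1}^N\bar G_{a,j}\ell_j-\sum_{j=a+1}^{N-1}\bar F_{a,j}c_j\Bigr].\tag{4}$$

*Step 4: moments.* Put $\xi=10^{-r}N^{-2}$. We claim that for all $a<j$,
$$\mathbb E(\bar F_{a,j}-1)^r\le\xi,\qquad\mathbb E\,\bar G_{a,j}^2\le\xi^2 .\tag{5}$$

Let $f$ be the indicator of $\mathcal A_{a,j}(\sigma_a,\sigma_j)$, normalized to have mean one. It does not depend on $K$. By (2), taking the bar replaces $g_A$ by $\hat f(A)\phi_A$, where $|\hat f(A)|\le1$.

For fixed $\mathbf u$, the pair $(\sigma_a,\sigma_j)$ has at most $2^{2pS}$ values. The probability of each is at most the density of its set $\mathcal A_{a,j}$. So $f\le e^s$ except with probability at most $1/M$.

First replace the $\phi_j$ by new independent fair signs. When $f\le e^s$, hypercontractivity and (1) give
$$\|\bar F_{a,j}-1\|_r\le\sum_{d\ge1}e\tau^d\le2e\tau,\qquad\|\bar G_{a,j}\|_2\le e\tau^r .$$

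Now return to the actual $\phi_j$. Both $(\bar F_{a,j}-1)^r$ and $\bar G_{a,j}^2$ expand into at most $N^{r^2}$ terms. Each term is some $\phi_B$ times a coefficient in $[-1,1]$ that does not depend on $K$. The terms with $B=\emptyset$ sum to the moment for independent signs.

For $B\ne\emptyset$, $\phi_B$ is $\chi_K$ evaluated at the coordinatewise product of the $u^j$ with $j\in B$. That product is uniform. By orthogonality of the characters, the average of $\phi_B$ over $K$ has second moment $1/M$.

These terms and the exceptional event together contribute at most $2N^{r^2}M^{-1/2}\le\xi^2/2$. Also $(2e\tau)^r\le\xi/2$ and $e^2\tau^{2r}\le\xi^2/2$. This proves (5).

*Step 5: conclusion.* For real $x$, both $(x-2)_+$ and $(-x)_+$ are at most $(x-1)^r$. Since $c_a=(\tilde\ell_a-2)_+$, equations (4) and (5) give
$$\mathbb Ec_a\le\xi+2N\xi+(N-1)\xi=3N\xi .$$
Now use (4) at $a=0$, together with $\bar F_{0,j}c_j\le2c_j+(\bar F_{0,j}-1)^r$. We obtain
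$$\mathbb E(1-\ell_0)_+\le\xi^{1/r}+2N\xi+6N^2\xi+N\xi<0.2 .$$
By (3), the success probability is below $1/2$, a contradiction. ∎

### B. Three Families of Networks

Parity has no margin. We now add dependences that supply a margin without revealing $K$.

Throughout this subsection, $\kappa\ge2$ and $0<\zeta\le1/30$ are fixed, $\lambda$ is sufficiently small, and
$$m=\lfloor\lambda^{-\zeta}\rfloor,\qquad\varepsilon=2\sqrt\lambda .$$
Note that $m^2\varepsilon\to0$ as $\lambda\to0$. In every family, $MB(T)=\{X_l:l\in K\}$. To *simulate* an instance means to produce it from one parity row and fresh random bits, by a rule that does not involve $K$.

We use three facts.

**(a)** If $|f|,|g|\le1$, then $\Delta(X,Y|\mathbf Z)\ge|\mathbb E\operatorname{Cov}(f(X),g(Y,\mathbf Z)\,|\,\mathbf Z)|$. This is immediate from the definition.

**(b)** Suppose that, given $u$, the signs $y_j$ are independent with means in $[-\varepsilon,\varepsilon]$. The likelihood of at most $m$ of them varies with $u$ by a factor of at most $((1+\varepsilon)/(1-\varepsilon))^m\le1+3m\varepsilon$. Observing them, in addition to some coordinates of $u$, therefore changes the conditional mean of any $[-1,1]$-valued function of $u$ by at most $3m\varepsilon$.

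**(c)** Let $\rho=(m+1)\varepsilon$ and $h=\pm1$. Without knowing $h$, one can turn a sign $b$ of mean $\rho h$ into $m+1$ independent signs of mean $\varepsilon h$. To see this, let $Q_h$ be the desired law and sample from
$$\tfrac12(Q_++Q_-)+\tfrac b{2\rho}(Q_+-Q_-).$$
This is a probability law, because $|Q_+-Q_-|/(Q_++Q_-)\le\tanh((m+1)\operatorname{artanh}\varepsilon)\le\rho$. Its average over $b$ is $Q_h$.

**Lemma 5 (Hubs)** There is a family of strictly positive $\kappa$-sparse networks in which $\Delta\ge\lambda$ for every d-connected pair, at every order. It can be simulated exactly with $\rho=(m+1)\varepsilon$.

**Proof.** Let $u$ be uniform and $H=\chi_K(u)$. Given $u$, draw $y_1,\dots,y_{m+1}$ independently with mean $\varepsilon H$. Set $X_i=(u_i,y_i)$ for $i\le m$, and $T=y_{m+1}$. Fact (c) gives the simulation.

The law factorizes along a DAG in which the $X_l$ with $l\in K$ form a clique and are the parents of every other variable. Every other variable has this clique as its blanket.

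If two variables are d-connected given $\mathbf Z$, then $\mathbf Z$ omits a clique member. So $H$ is uniform given the $u$-bits in $\mathbf Z$, and $|\mathbb E[H|\mathbf Z]|\le3m\varepsilon$ by (b). The $y$-bits of the two variables have conditional covariance $\varepsilon^2\operatorname{Var}(H|\mathbf Z)\ge\lambda$. Apply (a). ∎

The next family replaces the hubs by chains of slightly noisy copies.

**Lemma 6 (Chains)** There is a family of faithful networks with all blankets of size at most $2\kappa+3$ and with margin $\lambda$ at $T$ at every order. For $N\le\lambda^{-9/4}$, a file of $N$ instances can be simulated with $\rho=(m+1)\varepsilon$, with total variation error tending to zero as $\lambda\to0$.

**Proof.** *Construction.* Put $\nu=4m\varepsilon$. For $i\le m$, take independent Markov chains of signs $u_{i,1},\dots,u_{i,m+1}$. Each starts uniformly and flips at each step with probability $\nu$. Let $H_j=\prod_{l\in K}u_{l,j}$. Given the chains, draw $y_1,\dots,y_{m+1}$ independently with means $\varepsilon H_j$.

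The variables are the $u_{i,j}$ with $j\le m$, the pairs $X_i=(u_{i,m+1},y_i)$, and $T=y_{m+1}$. The law factorizes along the arcs
$$u_{i,1}\to\dots\to u_{i,m}\to X_i,\qquad u_{l,i}\to X_i,\qquad X_l\to T\qquad(i\le m,\ l\in K).$$
A variable $u_{i,j}$ has at most one parent and two children, and each child has at most $\kappa$ other parents. The blankets of $X_i$ and $T$ have sizes at most $2\kappa+1$ and $\kappa$.

*Margin.* The target has no children, so it suffices to consider $X_i$ with $i\in K$. Fix $\mathbf Z$ containing neither $T$ nor $X_i$, and let $\mathbf Z_u$ be its $u$-bits.

1. Suppose some chain $l\in K$ has no bit in $\mathbf Z_u$. Negating that chain shows $\mathbb E[H_j|\mathbf Z_u]=0$ for all $j$. By (b),
$$\mathbb E\operatorname{Cov}(T,y_i|\mathbf Z)\ge\varepsilon^2\bigl(\mathbb E[H_{m+1}H_i]-9m^2\varepsilon^2\bigr)\ge\varepsilon^2(1-2\kappa m\nu-9m^2\varepsilon^2)\ge2\lambda .$$

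2. Otherwise, choose one bit of $\mathbf Z_u$ from each chain in $K\setminus\{i\}$. Let $\pi$ be their product, and let $w=u_{i,m+1}$. By (b),
$$\mathbb E\operatorname{Cov}(T,\pi w|\mathbf Z)\ge\varepsilon\,\mathbb E\bigl[H_{m+1}\pi\,(w-\mathbb E[w|\mathbf Z_u])\bigr]-3m\varepsilon^2 .$$
The last expectation factors over the chains. Chain $i$ contributes $\mathbb E\operatorname{Var}(w|\mathbf Z_u)\ge4\nu(1-\nu)$, and the others together contribute at least $1-2\kappa m\nu$. So the right side is at least $\varepsilon\nu-3m\varepsilon^2=m\varepsilon^2\ge2\lambda$.

By (a), the margin is at least $2\lambda$.

*Simulation.* Given a parity row $(u,b)$, first draw all the flips. If there are none, set every column $(u_{i,j})_i$ equal to $u$ and use (c). This case is exact.

Otherwise, choose $J\le m+1$ uniformly. Set column $J$ equal to $u$ and obtain the other columns from the flips. Put $y_J=b$ and draw the other $y_j$ uniformly. The chains then have the correct law, independently of $J$.

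Given the chains, the simulated $y$ has density $1+\varepsilon\sum_jy_jH_j\ge1/2$ relative to the uniform law. The correct density is $\prod_j(1+\varepsilon y_jH_j)$. Their difference has second moment at most $(m+1)^2\varepsilon^4$. Some flip occurs with probability at most $m^2\nu$. So the $\chi^2$ divergence of a correct instance from a simulated one is $O(m^5\varepsilon^5)$.

The relative entropy between the two files is therefore $O(Nm^5\varepsilon^5)=O(\lambda^{1/4-5\zeta})$, which tends to zero. Apply Pinsker's inequality.

*Faithfulness.* For a discrete DAG model, the unfaithful parameters have Lebesgue measure zero [20]. Replace each law by a faithful one on the same DAG, within $\ell_1$ distance $\lambda^3$. By Lemma 3, the margin remains at least $\lambda$. The law of the file moves by at most $N\lambda^3\to0$. ∎

**Lemma 7 (Erasures)** For each fixed $q$, there is a family of faithful networks with $|MB(T)|=\kappa$ and margin $\lambda$ at $T$ up to order $q$. It can be simulated exactly with $\rho=2^{q+2}\lambda$.

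**Proof.** Let $\theta$ be an unobserved fair sign, independent of $u$. Put $X_i=\theta(1-u_i)/2$. Let $T$ be a sign with conditional mean $\rho\theta(1-\chi_K(u))/2$. To simulate $T$, output $-\theta b$ with probability $1/2$, and otherwise output a sign of mean $\rho\theta$.

The mean of $T$ is zero unless an odd number of the $X_l$ with $l\in K$ are nonzero. In that case they reveal $\theta$. So the law factorizes along a complete DAG on the features together with the arcs $X_l\to T$ for $l\in K$.

Given $\mathbf Z$, let $\mathcal E$ be the event that all features in $\mathbf Z$ are zero. Condition on $\mathcal E$, and on a value of $T$ if $T\in\mathbf Z$. Two other features can then each take either sign, but they never take opposite signs. Hence they are dependent given $\mathbf Z$.

If $T$ and $X_j$ are d-connected given $\mathbf Z$, some $X_l$ with $l\in K$ lies outside $\mathbf Z$. Given $\mathcal E$ and $u_j=-1$, the sign $\chi_K(u)$ is then either uniform or equal to $-1$. Thus $\mathbb E[TX_j|\mathcal E]\ge\rho/4$, while $\mathbb E[X_j|\mathcal E]=0$. By (a),
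$$\Delta(T,X_j|\mathbf Z)\ge2^{-|\mathbf Z|}\rho/4 .$$
This proves both faithfulness and the margin. ∎

### C. The Lower Bounds

**Theorem 3** Fix $\eta\in(0,1)$, $\alpha\ge2$ and an order $q$. There are $k_0(\eta,\alpha)$ and $\lambda_0(\eta,\alpha,q)>0$ such that the following holds for $k\ge k_0$, $\lambda\le\lambda_0$ and $n\ge\lambda^{-\eta}$.

Consider faithful networks on $n$ variables with at most four values each. Suppose a $(p,S)$-algorithm uses $N\le\lambda^{-\alpha}$ instances and finds $MB(T)$ with probability at least $2/3$ on every network of one of the classes below. Then it satisfies the corresponding bound.

1. All blankets have size at most $k$, and there is margin $\lambda$ at $T$ at every order. If $\alpha\le9/4$, then $pS\ge\lambda^{-1+\eta}$.
2. The network is $k$-sparse and strictly positive, and $\Delta\ge\lambda$ for every d-connected pair at every order. Then $pS\ge\lambda^{-1+\eta}$.
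3. $|MB(T)|\le k$, and there is margin $\lambda$ at $T$ up to order $q$. Then $pS\ge\lambda^{-2+\eta}$.

**Proof.** Pad the file with ignored instances so that $N=\lfloor\lambda^{-\alpha}\rfloor$. Choose an even $r\ge16\alpha/\eta$, then $\zeta=\min(\eta/4,1/30)$, and then an integer $\kappa>7r^2\alpha/\zeta$. Put $k_0=2\kappa+3$. For small $\lambda$ we have $M\ge N^{7r^2}$ and $\ln M=O(\log(1/\lambda))$. Also $N^{-4/r}\ge\lambda^{\eta/4}$.

Use Lemmas 6, 5 and 7 for the three classes, respectively. Each family has at most $m(m+1)+1\le n$ variables. Fill the remaining places with isolated fair signs.

Put the random bits of the simulation on the read-only string, so that a parity row produces the same instance in every pass. Since $MB(T)$ reveals $K$, we obtain a $(p,S)$-algorithm for parity. Its success probability is at least $2/3-o(1)\ge1/2$.

In the first two cases $\rho^2=O(\lambda^{1-2\zeta})$, and Theorem 2 gives $pS=\Omega(\lambda^{-1+3\eta/4})$. In the third case $\rho^2=O(\lambda^2)$, and it gives $pS=\Omega(\lambda^{-2+\eta/4})$. For small $\lambda$ these imply the stated bounds. ∎

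## V. Conclusion

In a $k$-sparse network with a margin at the target up to order $2k+1$, one pass and a cache of about $\sqrt N$ instances find the Markov blanket at the optimal sample size. In the range of Theorem 3, no algorithm achieves a smaller exponent for passes $\times$ memory uniformly in $k$. The saving disappears when only the target's blanket is small, so the cost of local discovery depends on the sparsity of the other variables.

Three limitations remain. The search on the cache still examines $O(n^{k+1})$ subsets. The lower bounds match the exponent of $1/\lambda$ only as $k$ grows. They also leave open whether the factor $n$ in the memory is necessary.
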